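\documentclass[final,leqno]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{bbm}

\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\DP}{\mathcal{D}^{\lambda}}
\newcommand{\ES}{\mathcal{E}^{\lambda}}

\title{Hedging Dynkin games with Poisson intervention times without the jump asset}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Liang and Sun replicate a Dynkin game played at the arrival times of
a Poisson process by trading an asset that jumps at those times. This
paper determines how well the game can be hedged without that asset,
for nonnegative, continuous and ordered payoffs with a moment of
order $p>1$. For every intensity $\lambda$, a perfect hedge costs as
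much as the American option with no call right. Moreover, there is a
continuous function $\pi$, independent of $\lambda$, such that the
default probability can be kept below $e^{-\lambda\delta}$ with any
capital above $\pi(\delta)$, while with any capital below
$\pi(\delta)$ it is at least a constant times $e^{-\lambda\delta}$
for all $\lambda\geq1$. The function $\pi$ is characterized by an
occupation time problem and by iterating a penalized backward
stochastic differential equation. For a perpetual convertible bond
with an intermediate coupon, issued below the call level, we find the
leading term of $\pi$ explicitly and show that the least expected
shortfall from the game value has exact order $\lambda^{-1/2}$.
\end{abstract}

\begin{keywords}
constrained Dynkin game, penalized BSDE, quantile hedging, shortfall
risk, occupation time, convertible bond.
\end{keywords}

\begin{AMS} 60G40, 60F10, 91A05, 91G20.
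\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{Hedging Dynkin games without the jump asset}{Hedging Dynkin games without the jump asset}

\section{Introduction}
In a Dynkin game a holder picks a stopping time $\tau$, an issuer
picks a stopping time $\sigma$, and the issuer pays
\[L_{\tau}\one_{\{\tau\leq\sigma\}}+U_{\sigma}\one_{\{\sigma<\tau\}},\]
where $L\leq U$ are given processes. Kifer \cite{Kifer} showed that,
in a complete market, the value $v$ of the game is the least capital
from which the issuer can always pay. This is the reason for using
$v$ as the price of a callable contract.

Liang and Sun \cite{LS} confined both players to the arrival times of
an independent Poisson process with intensity $\lambda$. They
identified the value $v^{\lambda}$ of this \emph{constrained} game
through a penalized backward stochastic differential equation (BSDE),
and obtained $v^{\lambda}\to v$ as $\lambda\to\infty$. They also
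justified $v^{\lambda}$ as a price, by replicating the game
\cite[Theorem 5.1]{LS}. Their portfolio holds, besides the stocks and
the bank account, an asset that jumps at every arrival time. When the
arrivals model liquidity, such an asset may well be unavailable. One
may hope to do without it when $\lambda$ is large, because the
limiting game is hedged with stocks alone. We determine how much of
the replication theorem survives when the jump asset is removed. The
payoffs are assumed to be nonnegative, continuous and ordered, with a
moment of order $p>1$. They may be path dependent, and the horizon
may be random or infinite.

The answer is given by a problem in which the Poisson process does
not appear. Call a wealth process \emph{$\delta$-safe} if it covers
the holder's claim until it has spent a total time $\delta$ at or
above $U$, and let $\pi(\delta)$ be the infimum of the initial
capitals of such processes. As $\delta$ runs from $0$ to $\infty$,
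$\pi(\delta)$ moves continuously from $v$ up to the value $v^{A}$ of
the American option without the call right. The first main result,
Theorem \ref{thm_main}, concerns the least default probability
$\DP(x)$ that the issuer can guarantee with capital $x$. For all
$\lambda\geq1$,
\[
x>\pi(\delta)\ \Longrightarrow\ \DP(x)\leq e^{-\lambda\delta},
\qquad
x<\pi(\delta)\ \Longrightarrow\ \DP(x)\geq \ell\,e^{-\lambda\delta},
\]
where $\ell>0$ depends only on the game and on $\pi(\delta)-x$. The
lower bound covers all portfolios and call policies, including those
that react to the arrivals. Similar bounds hold for the expected
shortfall. It follows that a perfect hedge costs $v^A$, however large
$\lambda$ is. It also follows that a hedge with default probability
$\varepsilon$ costs $\pi(\lambda^{-1}\log(1/\varepsilon))+o(1)$ as
$\varepsilon\to0$, uniformly in $\lambda\geq1$.

The second main result, Theorem \ref{thm_bsde}, computes $\pi$ from
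the equation of \cite{LS}. One solves the penalized BSDE with
intensity $n/\delta$, replaces the upper payoff by the maximum of $U$
and the solution, and repeats. The initial value of the $n$th
solution converges to $\pi(\delta)$. We also use this representation
to show that information independent of the future of the stocks does
not make safety cheaper, which is the key to the lower bound.

We then treat the perpetual convertible bond of \cite{LS}, issued
below the call level. For a low coupon, $\pi$ is constant. For a
coupon above the interest on the surrender price, $\pi(\delta)-v$ is
of order $\delta$. For an intermediate coupon,
$\pi(\delta)=v+k\sqrt{\delta}+O(\delta)$ with an explicit constant
$k$. In this last case the least expected shortfall from the capital
$v^{\lambda}$ has exact order $\lambda^{-1/2}$, and a small margin
$y$ above $v$ buys the exponent $y^2/k^2+O(y^3)$.

As for earlier work, stopping at Poisson times goes back to Dupuis
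and Wang \cite{DW}, and its link with penalized BSDEs to Liang
\cite{Liang}. Hobson et al \cite{HLS} corrected the convertible bond
analysis of \cite{LS}; we do not use the part that needed correction.
Independent clocks are compared with a common clock in \cite{HLW},
and the high intensity limit is studied in \cite{LR} and, as a
penalization error, in \cite{HRW,LP}. These papers deal with values
and stopping rules, and we know of no earlier bound on the
unhedgeable risk of a constrained game.

On the hedging side, the two criteria are those of F\"ollmer and
Leukert \cite{FL} and Dolinsky and Kifer \cite{DK}. For games the
minimization is not convex and may have no solution \cite{Dolinsky}.
Superhedging of game options in incomplete markets is studied in
\cite{KK,DN}. It is a familiar phenomenon that freedom in the jump
intensity leads to extreme superhedging prices \cite{EJ}, and the
endpoint $v^A$ is an instance of it. Our contribution is the whole
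curve between $v$ and $v^A$. Large deviations appear in nearly
complete markets in \cite{ARS}, for utility prices of large
positions. Safety is a condition of cumulative Parisian type
\cite{CJY}. It resembles a call notice period \cite{DaiKwok}, except
that the clock may be paused and resumed. Replacing a fixed time by a
sum of exponential times is Carr's idea \cite{Carr}; see also
\cite{BET}. Here it is applied to an occupation time of the wealth
process itself.

Section 2 sets up the problem and states the main results. Section 3
relates $\pi$ to the standard game. The two theorems are proved in
sections 4 and 5. Convertible bonds are treated in section 6, and
their hedging risk for large $\lambda$ in section 7.

\section{Hedging of constrained Dynkin games}
On a probability space $(\Omega,\F,\PP)$, let $W$ be a
$d$-dimensional Brownian motion with augmented filtration
$\mathbb{F}=\{\F_t\}$. Let $T_1<T_2<\cdots$ be the arrival times of
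an independent Poisson process with intensity $\lambda$, and write
$N(J)$ for the number of arrivals in a set $J$. The two processes
generate the augmented filtration $\mathbb{G}=\{\G_t\}$.

The horizon $T\leq\infty$ is an $\mathbb{F}$-stopping time. We absorb
the discount factor and the accumulated running payoff into the
terminal payoffs, so that the issuer pays
\[
R(\sigma,\tau)=\xi\one_{\{\sigma\wedge\tau\geq T\}}
+L_{\tau}\one_{\{\tau<T,\,\tau\leq\sigma\}}
+U_{\sigma}\one_{\{\sigma<T,\,\sigma<\tau\}}.
\]

\begin{assumption}\label{ass}
$L$ and $U$ are $\mathbb{F}$-adapted, continuous on $[0,\infty]$ and
constant after $T$, and $\xi$ is $\F_T$-measurable. We have
$0\leq L\leq U$ and $L_T\leq\xi\leq U_T$, with $L_T=U_T$ on
$\{T=\infty\}$. Finally, $U^*:=\sup_tU_t$ satisfies
$\|U^*\|_p<\infty$ for some $p\in(1,\infty)$.
\end{assumption}

Throughout, $p'=p/(p-1)$, $M_t=\E[U^*|\F_t]$, and
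\[
\hat L_t=L_t\one_{\{t<T\}}+\xi\one_{\{t\geq T\}},\qquad
\hat U_t=U_t\one_{\{t<T\}}+\xi\one_{\{t\geq T\}}.
\]
We also put $\Delta_h=\sup_{|t-s|\leq h}(|L_t-L_s|+|U_t-U_s|)$ and
$\omega(h)=\E[\Delta_h]$. By dominated convergence, $\omega(0+)=0$.

Let $\mathcal{R}(\lambda)$ consist of the $\mathbb{G}$-stopping times
with values in $\{T_1,T_2,\dots\}\cup\{\infty\}$, and let
$\mathcal{R}$ consist of the $\mathbb{F}$-stopping times bounded by
$T$. The constrained game, the standard game and the American option
have the (upper) values
\begin{gather*}
v^{\lambda}=\inf_{\sigma\in\mathcal{R}(\lambda)}\sup_{\tau\in\mathcal{R}(\lambda)}\E[R(\sigma,\tau)],\\
v=\inf_{\sigma\in\mathcal{R}}\sup_{\tau\in\mathcal{R}}\E[R(\sigma,\tau)],\qquad
v^A=\sup_{\tau\in\mathcal{R}}\E[\hat L_\tau].
\end{gather*}

As in \cite[section 5]{LS}, $\PP$ is risk neutral, and the issuer
trades a bank account and $d$ stocks with invertible volatility
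matrix. There is no other asset. A discounted \emph{wealth process}
with capital $x\geq0$ is therefore a process
\[X_t=x+\int_0^tZ_s\,dW_s\geq0,\]
where $Z$ is $\mathbb{G}$-predictable and locally square integrable.
We write $X\in\mathcal{X}(x)$. Such a process is a supermartingale,
and $X_\infty$ denotes its limit. The issuer's loss is
\[\Lambda=\left(R(\sigma,\tau)-X_{\sigma\wedge\tau\wedge T}\right)^+.\]
The least default probability and the least expected shortfall are
\[
\DP(x)=\inf_{X,\sigma}\,\sup_{\tau}\,\PP(\Lambda>0),\qquad
\ES(x)=\inf_{X,\sigma}\,\sup_{\tau}\,\E[\Lambda],
\]
where $X\in\mathcal{X}(x)$ and $\sigma,\tau\in\mathcal{R}(\lambda)$.
Both are nonincreasing in $x$.

\subsection{Main results}
For a nonnegative c\`adl\`ag supermartingale $X$, let
\[A^X_t=\int_0^{t\wedge T}\one_{\{X_s\geq U_s\}}\,ds\]
be the time during which the issuer could have afforded to call.

\begin{definition}
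Let $\delta>0$. We call $X$ $\delta$-safe if, almost surely,
\[X_t\geq\hat L_t\quad\text{for every }t\in[0,T]\text{ with }A^X_t<\delta.\]
The number $\pi(\delta)$ is the infimum of $X_0$ over all
$\delta$-safe nonnegative c\`adl\`ag $\mathbb{F}$-supermartingales.
We set $\pi(0)=v$.
\end{definition}

A supermartingale that dominates a $\delta$-safe one is
$\delta$-safe. By the Doob--Meyer decomposition and martingale
representation, the infimum may thus be restricted to
$\mathbb{F}$-adapted wealth processes. Proposition \ref{prop_pi}
shows that $\pi$ is continuous and nondecreasing, with limit $v^A$.

\begin{theorem}\label{thm_main}
Let Assumption \ref{ass} be in force.

(i) For all $\lambda,\delta>0$ and $x>\pi(\delta)$,
\[\DP(x)\leq e^{-\lambda\delta},\qquad\ES(x)\leq\E[U^*]\,e^{-\lambda\delta}.\]

(ii) For every $\eta>0$ there is $\ell>0$, depending only on $\eta$,
$p$, $\|U^*\|_p$ and $\omega$, such that for all $\lambda,\delta>0$
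and $0\leq x\leq\pi(\delta)-2\eta$,
\[\min\{\DP(x),\ES(x)\}\geq\ell\,(1\wedge\lambda)\,e^{-\lambda\delta}.\]
\end{theorem}

\begin{corollary}\label{cor_main}
Let Assumption \ref{ass} be in force.

(a) For every $\lambda>0$, $\DP(x)=0$ if and only if $x\geq v^A$.

(b) Let $v<x<v^A$, and assume that the equation $\pi(\delta)=x$ has
only one solution $\delta(x)$. This excludes at most countably many
$x$. Then
\[
\lim_{\lambda\to\infty}\frac1\lambda\log\DP(x)
=\lim_{\lambda\to\infty}\frac1\lambda\log\ES(x)=-\delta(x)\in(-\infty,0).
\]

(c) The price $x^{\lambda}(\varepsilon)=\inf\{x\geq0:\DP(x)\leq\varepsilon\}$
satisfies
\[
\lim_{\varepsilon\downarrow0}\ \sup_{\lambda\geq1}
\left|x^{\lambda}(\varepsilon)-\pi\left(\frac{\log(1/\varepsilon)}{\lambda}\right)\right|=0.
\]
\end{corollary}

To compute $\pi$, fix $\mu>0$ and write
\[G_t(y,H)=(L_t-y)^+-(y-H_t)^+.\]
The penalized BSDE of \cite{LS} with upper payoff $H$ is
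\begin{equation}\label{bsde}
dV_t=-\mu\,G_t(V_t,H)\,dt+Z_t\,dW_t\ \text{ for }t<T,\qquad V_t=\xi\ \text{ for }t\geq T.
\end{equation}
Solutions are required to be $\mathbb{F}$-adapted and continuous on
$[0,\infty]$, with $0\leq V\leq M$. Set $V^{0,\mu}=0$, and let
$V^{n,\mu}$ solve (\ref{bsde}) with $H=U\vee V^{n-1,\mu}$. The first
step is the equation for the constrained game. Informally, the $n$th
step describes a game in which $n-1$ calls may be refused.

\begin{theorem}\label{thm_bsde}
Let Assumption \ref{ass} be in force. The processes $V^{n,\mu}$ exist
and are unique, and for every $\delta>0$,
\[\pi(\delta)=\lim_{n\to\infty}V_0^{n,\,n/\delta}.\]
\end{theorem}

\subsection{Examples}
(i) \emph{Every profile occurs.} Let $f\geq0$ be bounded, continuous
and nondecreasing, and take $T=\infty$ and $L_t=U_t=f(t)$. A
$\delta$-safe supermartingale dominates $f$ on $[0,\delta)$, and the
constant $f(\delta)$ is $\delta$-safe. Hence $\pi=f$. Nothing beyond
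continuity and monotonicity can thus be said about the shape of $\pi$
in general.

(ii) \emph{Path-dependent payoffs.} The Israeli Russian and Israeli
integral options of \cite[section 2.2]{LS}, written on a geometric
Brownian motion with a fixed maturity and $\xi=L_T$, satisfy
Assumption \ref{ass}. So does the perpetual convertible bond of
section \ref{sec_cb}.

\section{Connection with the standard game}
The next result locates $\pi$ between the two classical prices.

\begin{proposition}\label{prop_pi}
Under Assumption \ref{ass},
\[\pi(\delta)\leq\pi(\delta+h)\leq\pi(\delta)+\omega(h)\quad\text{for }\delta\geq0,\ h>0,\]
and $\pi(\delta)\to v^A$ as $\delta\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Monotonicity on $(0,\infty)$ is clear. Let $X$ be an
$\mathbb{F}$-adapted $\delta$-safe wealth process, and put
$\rho=\inf\{t:A_t^X\geq\delta\}\wedge T$. If $A^X_\rho=\delta$, then
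$X\geq U$ along a sequence increasing to $\rho$, so
$X_\rho\geq U_\rho$. Otherwise $\rho=T$ and $X_T\geq\xi$. In both
cases
\begin{equation}\label{perfect}
X_t\geq L_t\ \text{ for }t<\rho,\qquad X_\rho\geq\hat U_\rho.
\end{equation}
Thus $X_{\rho\wedge\tau}\geq R(\rho,\tau)$ for all
$\tau\in\mathcal{R}$, and $\pi(\delta)\geq v$.

\emph{Step 2.} Since $\rho\geq\delta\wedge T$, we also have
\[
R(\rho,\tau)\geq\hat L_\tau\one_{\{\tau\leq\delta\}}+\inf_{t\geq\delta}L_t\,\one_{\{\tau>\delta\}}.
\]
The right side does not depend on $X$ and tends to $\hat L_\tau$ as
$\delta\to\infty$. Hence $\lim\pi(\delta)\geq v^A$. The Snell
envelope of $\hat L$ is $\delta$-safe for every $\delta$, so
$\pi\leq v^A$.

\emph{Step 3.} Put $X'_t=X_{t\wedge\rho}+\E[\Delta_h|\F_t]$. On
$\{\rho<T\}$, (\ref{perfect}) gives $X'\geq U$ on $[\rho,\rho+h]$.
Therefore $X'$ is $(\delta+h)$-safe, which proves the upper bound for
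$\delta>0$.

For $\delta=0$ we follow \cite{Kifer}. Given $\rho\in\mathcal{R}$,
let $X$ be the Snell envelope of
$L_t\one_{\{t<\rho\}}+\hat U_\rho\one_{\{t\geq\rho\}}$. It satisfies
(\ref{perfect}). Replacing $\tau$ by $T$ on $\{\tau\geq\rho\}$ shows
that $X_0\leq\sup_\tau\E[R(\rho,\tau)]$. The corresponding $X'$ is
$h$-safe, and we minimize over $\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm_bsde}}
Assumption \ref{ass} is in force in this section and the next. Let
$\mathcal{Q}$ be the set of probability measures $\Q\ll\PP$ on
$\G_\infty$ under which $W$ is a $\mathbb{G}$-Brownian motion. Every
such $\Q$ agrees with $\PP$ on $\F_\infty$. Wealth processes and
$\mathbb{F}$-local martingales are integrals against $W$, so they are
local martingales for $(\mathbb{G},\Q)$. In particular $M$ remains a
uniformly integrable martingale. We begin with a comparison
principle.

\begin{lemma}\label{lem_comp}
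Let $V$ solve (\ref{bsde}), let $H'\geq H$ be adapted and c\`adl\`ag,
and let $\Q\in\mathcal{Q}$. Let $Y\geq0$ be adapted and c\`adl\`ag,
with a limit $Y_\infty$ and with $Y_T\geq\xi$. If
\[Y_{t\wedge T}+\mu\int_0^{t\wedge T}G_s(Y_s,H')\,ds\]
is a local supermartingale for $(\mathbb{G},\Q)$, then $V\leq Y$ on
$[0,T]$, $\Q$-a.s.
\end{lemma}

\begin{proof}
Stop all processes at $T$, fix $t$, and put $D=V-Y$ and
$\theta=\inf\{s\geq t:D_s\leq0\}$. Then $D_\theta\leq0$, also when
$\theta=\infty$. The driver is nonincreasing in $y$ and nondecreasing
in $H$, so $G(V,H)\leq G(Y,H')$ on $[t,\theta)$. Thus $D$ is a local
submartingale on $[t,\theta]$. Since $M-D\geq0$, Fatou's lemma gives
$D_t\leq\E_\Q[D_\theta|\G_t]\leq0$.
\end{proof}

We drop $\mu$ from the notation $V^{n,\mu}$. Let $\Gamma_j$ be a sum
of $j$ independent exponential variables with rate $\mu$, independent
of $\F_\infty$, and put
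\[M^j_t=\E[\Delta_{\Gamma_j}|\F_t].\]
These are nonnegative martingales, nondecreasing in $j$.

\begin{lemma}\label{lem_iter}
The processes $V^n$ exist and are unique. For $n,j\geq1$,
\begin{equation}\label{iter}
V^{n-1}\leq V^n,\qquad L\leq V^n+M^1,\qquad V^{n+j}\leq V^n+M^j.
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be continuous and $\mathbb{F}$-adapted, with $U\leq H\leq M$
and $H_\infty=\xi$ on $\{T=\infty\}$. For a progressive process $Y$,
set $\check Y=H\wedge(Y\vee L)$ before $T$ and $\check Y=\xi$ from
$T$ on. The equation
\begin{equation}\label{fixed}
V_t=\E\left[\left.\int_t^\infty\mu e^{-\mu(s-t)}\check V_s\,ds\right|\F_t\right]
\end{equation}
has a monotone right side with values between $0$ and $M$. Iteration
from $0$ gives a solution. The process
$e^{-\mu t}V_t+\int_0^t\mu e^{-\mu s}\check V_s\,ds$ is an
$\mathbb{F}$-martingale, so $V$ has a continuous version. As
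$\check V-V=G(V,H)$ before $T$, this version satisfies (\ref{bsde}).
Moreover $\check V_s\to\xi$ and $\sup_sM_s$ is integrable, so Hunt's
lemma gives $V_t\to\xi$ as $t\to\infty$. The process $U\vee V$ again
has the properties assumed of $H$. Hence all $V^n$ exist. Uniqueness
and monotonicity in $n$ follow from Lemma \ref{lem_comp}.

Using $\check V^n\geq L$ in (\ref{fixed}) gives the second inequality
in (\ref{iter}). Using $\check V^j\leq U\vee V^{j-1}$ and induction
gives
\[
V^j_t\leq\E\Big[\sup_{t\leq s\leq t+\Gamma_j}U_s\,\Big|\,\F_t\Big]\leq U_t+M^j_t.
\]
So the inequality
\begin{equation}\label{induct}
U\vee V^{n-1+j}\leq(U\vee V^{n-1})+M^j
\end{equation}
holds for $n=1$. Assume it for some $n$, and call its right side
$H'$. Since $G(V^n+M^j,H')\leq G(V^n,U\vee V^{n-1})$, Lemma
\ref{lem_comp} applies to $Y=V^n+M^j$. It yields
$V^{n+j}\leq V^n+M^j$, and hence (\ref{induct}) for $n+1$.
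\end{proof}

The next lemma bounds the cost of safety from below.

\begin{lemma}\label{lem_lower}
Let $\Q\in\mathcal{Q}$, and let $X$ be a nonnegative c\`adl\`ag
$(\mathbb{G},\Q)$-supermartingale that is $\delta$-safe under $\Q$.
Then
\[V^n_0\leq X_0+\PP(\Gamma_n\geq\delta)\,\E[U^*].\]
\end{lemma}

\begin{proof}
Put $\psi_k(a)=\PP(\Gamma_k\geq a)$, with $\Gamma_0=0$. Then
$\psi_k(0)=1$, and $\psi_k'=-\mu(\psi_k-\psi_{k-1})$ on $(0,\infty)$
for $k\geq1$. Define
\[a_t=(\delta-A^X_t)^+,\qquad Y^k_t=X_t+\psi_k(a_t)M_t.\]
We have $Y^k\geq\hat L$ on $[0,T]$: this follows from safety when
$a_t>0$, and from $M\geq\hat L$ when $a_t=0$. For $k\geq1$, the drift
of $\psi_k(a)M$ before $T$ is
\[
\mu(Y^k-Y^{k-1})\one_{\{X\geq U\}}\leq\mu\,(Y^k-U\vee Y^{k-1})^+=-\mu\,G(Y^k,U\vee Y^{k-1}),
\]
because $Y^{k-1}\geq U$ on $\{X\geq U\}$. Since $V^0\leq Y^0$, Lemma
\ref{lem_comp} and induction give $V^k\leq Y^k$ for all $k$. Take
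$k=n$ and $t=0$.
\end{proof}

Conversely, we build a safe process by averaging $V^0,\dots,V^n$ with
weights that concentrate near a single index.

\begin{lemma}\label{lem_upper}
Let $2\leq j<n$ be integers with $\vartheta:=1-4n/(j-1)^2>0$. Then
\[\pi\left(\frac{n-j}{\mu}\right)\leq\frac{V^n_0}{\vartheta}+2M^j_0.\]
\end{lemma}

\begin{proof}
Given positive numbers $e_1,\dots,e_n$, define a right-continuous
index process as follows. It starts at $n$. It leaves level $k\geq1$
for level $k-1$ once it has spent, at level $k$, a time $e_k/\mu$ in
the set $\{V^k>U\}$. Level $0$ is absorbing, and no move occurs after
$T$. Let $\kappa$ be this process when the $e_k$ are independent
standard exponential variables, independent of $\F_\infty$. Let
$\bar\kappa$ be the $\mathbb{F}$-adapted process obtained when all
$e_k$ equal $1$.

\emph{Step 1. A supermartingale.} Given $\F_\infty$, $\kappa$ is a
Markov chain. The weights $P^k_t=\PP(\kappa_t=k|\F_\infty)$ solve
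\[
dP^k_t=\mu\left(\one_{\{V^{k+1}_t>U_t\}}P^{k+1}_t-\one_{\{V^k_t>U_t\}}P^k_t\right)dt,\qquad P^{n+1}=0,
\]
so they are $\mathbb{F}$-adapted. Before $T$, the process
$X=\sum_kP^kV^k$ has drift
\[
\mu\sum_{k=1}^nP^k\left[(V^k-U\vee V^{k-1})^+-(L-V^k)^+-\one_{\{V^k>U\}}(V^k-V^{k-1})\right].
\]
Each bracket is nonpositive, since $V^k\geq V^{k-1}$. Thus $X$ is a
nonnegative $\mathbb{F}$-supermartingale with $X_0=V_0^n$.

\emph{Step 2. Concentration.} By Kolmogorov's inequality, the event
\[\Omega_0=\Big\{\max_{k\leq n}\Big|\sum_{i\leq k}(e_i-1)\Big|\leq\frac{j-1}{2}\Big\}\]
has probability at least $\vartheta$. It is independent of
$\F_\infty$. We claim that $\kappa\geq\bar\kappa-j$ at all times on
$\Omega_0$.

Suppose that $\kappa_t<\bar\kappa_t$, and let $[s,t]$ be the longest
interval ending at $t$ on which $\kappa<\bar\kappa$. Both processes
move down by unit steps. So $\kappa$ jumps at $s$, and
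$\kappa_s=\bar\kappa_s-1$. By monotonicity of $V^k$ in $k$,
\[
I:=\mu\int_s^t\one_{\{V_u^{\kappa_u}>U_u\}}\,du\leq\bar I:=\mu\int_s^t\one_{\{V_u^{\bar\kappa_u}>U_u\}}\,du.
\]
In $(s,t]$ the process $\bar\kappa$ makes more than $\bar I-1$ jumps.
If $\kappa$ makes $i$ jumps there, then $I$ is at least a sum of $i$
consecutive $e_k$. On $\Omega_0$ this gives $i\leq I+j-1$. Therefore
\[\bar\kappa_t-\kappa_t<1+(I+j-1)-(\bar I-1)\leq j+1,\]
and the claim follows because the left side is an integer.

\emph{Step 3. Safety.} Put $X'=X/\vartheta+2M^j$. While
$\bar\kappa_t>j$, Step 2 and (\ref{iter}) give
\[
X'_t\geq V_t^{\bar\kappa_t-j}+2M^j_t\geq V_t^{\bar\kappa_t}+M^j_t\geq\hat L_t.
\]
In particular, until $\bar\kappa$ reaches $j$, we have $X'\geq U$
whenever $V^{\bar\kappa}>U$. So $A^{X'}\geq(n-j)/\mu$ once
$\bar\kappa$ has reached $j$. Hence $X'$ is $(n-j)/\mu$-safe.
\end{proof}

To finish the proof of Theorem \ref{thm_bsde}, take $\mu=n/\delta$
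and $j=\lceil n^{2/3}\rceil$, and let $n\to\infty$. Then
$\vartheta\to1$, while $\Gamma_j\to0$ and $\Gamma_n\to\delta$ in
probability. In particular $M_0^j\to0$. Lemma \ref{lem_upper} and the
continuity of $\pi$ give $\liminf V_0^{n}\geq\pi(\delta)$. Lemma
\ref{lem_lower} with $\Q=\PP$ gives $\limsup V_0^n\leq\pi(\delta')$
for every $\delta'>\delta$. Letting $\delta'\downarrow\delta$ proves
the theorem.

\begin{corollary}\label{cor_weak}
Every $X$ as in Lemma \ref{lem_lower} satisfies
$X_0\geq\pi(\delta)$.
\end{corollary}

\begin{proof}
Apply that lemma with $\mu=n/\delta'$, where $0<\delta'<\delta$.
Theorem \ref{thm_bsde} gives $X_0\geq\pi(\delta')$, and we let
$\delta'\uparrow\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm_main}}\label{sec_main}

\subsection{The upper bound}
Let $x>\pi(\delta)$, and choose an $\mathbb{F}$-adapted $\delta$-safe
$X\in\mathcal{X}(x)$. The issuer calls as soon as a call is
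affordable:
\[\sigma=\inf\{T_i:X_{T_i}\geq U_{T_i}\}.\]
Put $J=\{s<T:X_s\geq U_s,\ A_s^X<\delta\}$. If $\Lambda>0$, the game
ends at a time $t\leq\sigma$ with $X_t<\hat L_t$. Safety forces
$A_t^X\geq\delta$. So $J$ has Lebesgue measure $|J|=\delta$, it lies
in $[0,t)$, and $N(J)=0$. The set $J$ is determined by $W$. Hence,
for every $\tau$,
\begin{equation}\label{cond}
\PP(\Lambda>0\,|\,\F_\infty)\leq e^{-\lambda\delta}.
\end{equation}
Together with $\Lambda\leq U^*$, this proves (i).

\subsection{The lower bound}
Let $x\leq\pi(\delta)-2\eta$, and fix $X\in\mathcal{X}(x)$ and
$\sigma\in\mathcal{R}(\lambda)$. We remove the arrivals at which the
issuer could nearly afford to call, and then give the holder an
arrival quickly.

\emph{Step 1. The change of measure.} Put $Y=X+\eta$ and
\begin{gather*}
\theta=\inf\{t:Y_t<L_t\text{ or }A^Y_t\geq\delta\}\wedge T,\qquad
J=\{t\leq\theta:Y_t\geq U_t\},\\
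B=\{A^Y_\theta<\delta,\ Y_\theta\leq\hat L_\theta\}\in\G_\theta.
\end{gather*}
The set $J$ is predictable, and $|J|\leq\delta$. Let $\tau$ be the
first arrival strictly after $\theta$, with $\tau=\infty$ if
$\theta=\infty$. Let $\nu=\lambda\vee\nu_0$, where $\nu_0\geq1$ is
chosen below. Define $\Q$ by changing the intensity to $0$ on $J$ and
to $\nu$ on $(\theta,\tau]$:
\[
\frac{d\Q}{d\PP}=e^{\lambda|J|}\one_{\{N(J)=0\}}
\left(\frac{\nu}{\lambda}e^{-(\nu-\lambda)(\tau-\theta)}\one_{\{\theta<\infty\}}+\one_{\{\theta=\infty\}}\right).
\]
This is the terminal value of the stochastic exponential of an
integral against the compensated Poisson process. That exponential is
bounded, so it is a martingale, and
\begin{equation}\label{density}
\frac{d\Q}{d\PP}\leq\frac{\nu_0\,e^{\lambda\delta}}{1\wedge\lambda}.
\end{equation}
It has finite variation, so $\Q\in\mathcal{Q}$ by Girsanov's theorem.
Under $\Q$ we have $N(J)=0$, and $\tau-\theta$ is exponential with
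rate $\nu$ on $\{\theta<\infty\}$.

\emph{Step 2. The event $B$ is not rare under $\Q$.} Suppose that
$Y_t<\hat L_t$ and $A_t^Y<\delta$ for some $t\in[0,T]$. Then
$\theta\leq t$ and, by continuity, $B$ occurs. On
$B\cap\{\theta\leq t\}$ we have
$\E_\Q[U^*\one_B|\G_t]=M_t\geq\hat L_t$. It follows that
\[Y_t+\E_\Q[U^*\one_B|\G_t]\]
is $\delta$-safe under $\Q$. By Corollary \ref{cor_weak},
$\E_\Q[U^*\one_B]\geq\pi(\delta)-x-\eta\geq\eta$. H\"older's
inequality gives
\[\Q(B)\geq\ell_0:=(\eta/\|U^*\|_p)^{p'}.\]

\emph{Step 3. The loss on $B$.} We split $B$ into three events.

On $B\cap\{\sigma\leq\theta,\ \sigma<T\}$, the arrival $\sigma$ lies
outside $J$, $\Q$-a.s., and precedes $\tau$. So
$\Lambda=U_\sigma-X_\sigma>\eta$.

On $B\cap\{\theta=T\leq\sigma\}$, we have $\Lambda=\xi-X_T\geq\eta$.

On $B'=B\cap\{\theta<\sigma\wedge T\}$, we have $\sigma\geq\tau$. The
game ends at $\tau\wedge T$ with a payoff of at least $L_\tau$. Since
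$B'\in\G_\theta$ and $X$ is a $\Q$-supermartingale,
\[
\E_\Q[\Lambda\one_{B'}]\geq\E_\Q[(L_\tau-X_\theta)\one_{B'}]
\geq\eta\,\Q(B')-\E_\Q\big[|L_\tau-L_\theta|\one_{\{\theta<\infty\}}\big].
\]
For every $h>0$, the last expectation is at most
$\omega(h)+\|U^*\|_pe^{-\nu_0h/p'}$. Choose first $h$ and then
$\nu_0$ to make this at most $\ell_1:=\eta\ell_0/2$.

Adding the three contributions, and then using $\Lambda\leq U^*$ and
H\"older's inequality, we obtain
\begin{equation}\label{underQ}
\E_\Q[\Lambda]\geq\ell_1,\qquad\Q(\Lambda>0)\geq\ell_2:=(\ell_1/\|U^*\|_p)^{p'}.
\end{equation}
By (\ref{density}), assertion (ii) holds with
$\ell=(\ell_1\wedge\ell_2)/\nu_0$. This proves Theorem
\ref{thm_main}.

\medskip
\emph{Remark.} The bounds on the default probability do not depend on
using the risk-neutral measure. Let $d\PP'=D\,d\PP$, where $D>0$ is
$\F_\infty$-measurable. The upper bound under $\PP'$ follows from
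(\ref{cond}). Choose $d_0>0$ with $\PP(D<d_0)\leq\ell_2/2$. Then
(\ref{underQ}) gives $\Q(\Lambda>0,D\geq d_0)\geq\ell_2/2$, so the
lower bound holds under $\PP'$ with $\ell=d_0\ell_2/(2\nu_0)$.

\subsection{Proof of Corollary \ref{cor_main}}
If $x\geq v^A$, the issuer dominates the Snell envelope of $\hat L$
and never calls. If $x<v^A$, then $x<\pi(\delta)$ for some $\delta$,
and Theorem \ref{thm_main}(ii) applies. This proves (a). For (b),
apply part (i) of the theorem with $\delta<\delta(x)$ and part (ii)
with $\delta>\delta(x)$.

For (c), put $\delta=\lambda^{-1}\log(1/\varepsilon)$. Part (i) gives
$x^\lambda(\varepsilon)\leq\pi(\delta)$. Fix $\eta\in(0,1)$. If
$\lambda\geq1$ and $x\leq\pi((1-\eta)\delta)-2\eta$, part (ii) gives
$\DP(x)\geq\ell\varepsilon^{1-\eta}$. This exceeds $\varepsilon$ once
$\varepsilon^\eta<\ell$, and then
\[\pi((1-\eta)\delta)-2\eta\leq x^\lambda(\varepsilon)\leq\pi(\delta).\]
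As $\pi$ is continuous and has a finite limit,
$\sup_\delta[\pi(\delta)-\pi((1-\eta)\delta)]\to0$ when $\eta\to0$.
This proves (c).

\section{Application to convertible bonds}\label{sec_cb}
The bond of \cite[section 6]{LS} pays coupons at rate $c$ until it is
converted into $\gamma$ shares or called at the price $K$. Conversion
has priority. The holder can therefore answer any call by converting
at the same arrival time. Replacing the call payoff by
$K\vee\gamma S$ thus changes none of the suprema over $\tau$; compare
\cite{HLS}. We measure money in units of $K$ and write $S$ for the
conversion value, so that $K=\gamma=1$.

\begin{assumption}\label{ass_cb}
We have $d=1$ and $dS_t=(r-q)S_t\,dt+\varsigma S_t\,dW_t$, where
$S_0=s\in(0,1)$ and $r,q,\varsigma,c>0$.
\end{assumption}

With $C_t=c(1-e^{-rt})/r$, the game has the data
\[
T=\infty,\qquad L_t=C_t+e^{-rt}S_t,\qquad U_t=C_t+e^{-rt}(1\vee S_t),\qquad\xi=c/r.
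\]
Assumption \ref{ass} holds for $1<p<1+2q/\varsigma^2$. Let $\alpha>1$
solve $\frac12\varsigma^2\alpha(\alpha-1)+(r-q)\alpha=r$, and put
\[m=\alpha(1-c/r).\]
We write $\varphi$ and $\Phi$ for the standard normal density and
distribution function. Constants $C$ depend only on the parameters in
Assumption \ref{ass_cb}, and may change from line to line.

\begin{theorem}\label{thm_cb}
Let Assumption \ref{ass_cb} be in force, and let $\delta\downarrow0$.

(I) If $0<m<1$, then $v=c/r+(1-c/r)s^\alpha$ and
\[\pi(\delta)=v+k\sqrt\delta+O(\delta),\qquad k=\varsigma\,m\,b\,s^\alpha,\]
where $b>0$ is the unique solution of $b\,\Phi(b)/\varphi(b)=(1-m)/m$.

(II) If $m\leq0$, then $\pi(\delta)=1+(c-r)\delta+O(\delta^2)$.

(III) If $m\geq1$, then $\pi$ is constant, and $v=v^A$.
\end{theorem}

In the original units, Case I is $\frac{\alpha-1}{\alpha}rK<c<rK$.
The values $v$ in the three cases are known; see
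\cite[Proposition 7.1]{LS}.

\subsection{Case I: $0<m<1$}
Write $v_0=c/r+(1-c/r)s^\alpha$. One construction gives both the
hedge and the lower bound.

\begin{lemma}\label{lem_cb}
For all small $\delta\geq0$ there are an $\mathbb{F}$-stopping time
$\rho$, an $\mathbb{F}$-predictable set $J\subset[0,\rho)$, a
uniformly integrable $\mathbb{F}$-martingale $Y$ with
$Y_0=v_0+k\sqrt\delta$, and an $\F_\infty$-measurable $\Xi\geq0$ with
$\E[\Xi]\leq C\delta$, such that

(a) $|J|\leq\delta$, with equality if $\rho<\infty$;

(b) $Y\geq U-\Xi$ on $J$, and $L-\Xi\leq Y\leq U+\Xi$ on
$[0,\rho)\setminus J$;

(c) $L_\rho=U_\rho$ and $|Y_\rho-U_\rho|\leq\Xi$.
\end{lemma}

\begin{proof}
By convexity and $m<1$,
\begin{equation}\label{convex}
S\leq1+m(S-1)\leq c/r+(1-c/r)S^\alpha\leq1\quad\text{for }S\leq1.
\end{equation}
For $\delta=0$ we may therefore take $J=\emptyset$, $\Xi=0$, the
hitting time $\rho$ of $1$ by $S$, and the martingale
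$C_t+e^{-rt}(c/r+(1-c/r)S_t^\alpha)$ stopped at $\rho$.

Put $\zeta=\varsigma^{-1}\log S$, so that $d\zeta=\beta\,dt+dW$ with
$\beta=(r-q-\varsigma^2/2)/\varsigma$. From now on
$0<\delta\leq1$ and $b\sqrt\delta<-\zeta_0$.

\emph{Step 1. A self-similar profile.} The function
\[F(z)=z+b\,\frac{\varphi(z)-z\Phi(-z)}{\varphi(b)+b\Phi(b)}\]
is convex and solves $F''=F-zF'$. It satisfies $F(-b)=0$ and, by the
choice of $b$, $F'(-b)=m$. On $[-b,\infty)$ we have $m\leq F'\leq1$
and $F(z)\geq z^+$, and $F(z)-z$ is bounded. Let
\[\chi(z)=(F(z)-m(z+b))\one_{\{z>-b\}}.\]
Then $\chi$ is $C^1$, with a Lipschitz derivative taking values in
$[0,1]$, and $\chi''=\chi-z\chi'+mb$ for $z>-b$. Define
\[
w(\zeta,a)=\frac cr+\left(1-\frac cr+\varsigma mb\sqrt a\right)e^{\alpha\varsigma\zeta}
+\varsigma\sqrt a\,\chi\left(\frac{\zeta}{\sqrt a}\right)
\]
for $a>0$, and extend it continuously to $a=0$. Note that
$w(\zeta_0,\delta)=v_0+k\sqrt\delta$. With
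$\mathcal{L}=\frac12\partial_\zeta^2+\beta\partial_\zeta-r$, we have
$\mathcal{L}w+c=0$ for $\zeta<-b\sqrt a$. For $\zeta>-b\sqrt a$,
\begin{equation}\label{resid}
\mathcal{L}w+c-\partial_aw
=\varsigma\left(\beta\chi'-r\sqrt a\,\chi+\frac{mb\,(1-e^{\alpha\varsigma\zeta})}{2\sqrt a}\right)=:g(\zeta,a).
\end{equation}

\emph{Step 2. The clock.} We need an adapted solution of
\begin{equation}\label{clock}
a_t=\delta-\int_0^t\one_{\{\zeta_u+b\sqrt{a_u^+}>0\}}\,du.
\end{equation}
Replace $\one_{\{y>0\}}$ by $1\wedge(iy^+)$, $i\geq1$. The resulting
differential equation has a right side that is continuous and
nonincreasing in $a$. It therefore has a unique solution, which is
adapted and nonincreasing in $i$. The limit $a$ is Lipschitz and
nonincreasing in $t$. Then $\zeta+b\sqrt{a^+}$ is a continuous
semimartingale with quadratic variation $t$, so it spends no time at
$0$. Dominated convergence gives (\ref{clock}). Set
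\[\rho=\inf\{t:a_t=0\},\qquad J=\{t<\rho:\zeta_t>-b\sqrt{a_t}\}.\]
Then (a) holds. If $\rho<\infty$, it is a limit of points of $J$, so
$\zeta_\rho\geq0$. Hence $L_\rho=U_\rho$ in all cases.

\emph{Step 3. The size of $\zeta$ on $J$.} Let
$\Theta=\sup_{t<\rho}\zeta_t^++(1+b)\sqrt\delta$, so that
$|\zeta|\vee\sqrt a\leq\Theta$ on $J$. The martingale
$I_t=\int_0^{t\wedge\rho}\one_{\{\zeta_u>0\}}dW_u$ has quadratic
variation at most $\delta$. Integrating $d\zeta$ from the last zero
of $\zeta$ gives
$\sup_{t<\rho}\zeta_t^+\leq|\beta|\delta+2\sup_t|I_t|$. Thus
$\Theta/\sqrt\delta$ has Gaussian tails, uniformly in $\delta$. For
any fixed $C_0$, the variable $\Xi_0=C_0\Theta^2e^{C_0\Theta}$
therefore has expectation $O(\delta)$.

\emph{Step 4. The martingale.} Let
$\tilde Y_t=C_t+e^{-rt}w(\zeta_t,a_t)$, stopped at $\rho$. For $a>0$
the gradient of $w$ is locally Lipschitz, and $w$ is smooth off the
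curve $\zeta=-b\sqrt a$, on which the process spends no time.
It\^o's formula applies by mollification, and shows that
\[Y_t=\tilde Y_t-\int_{J\cap[0,t]}e^{-ru}g(\zeta_u,a_u)\,du\]
is a local martingale on $[0,\rho)$. On $J$ we have $da=-dt$ and, by
(\ref{resid}), $|g|\leq C(1+\Theta+\Theta e^{C\Theta}a^{-1/2})$.
Hence $\int_J|g|\,du\leq\Xi_0$ for $C_0$ large. Also
$|\tilde Y|\leq Ce^{C\Theta}$. So $Y$ is continuous at $\rho$ and is
a uniformly integrable martingale, with $|Y-\tilde Y|\leq\Xi_0$.

\emph{Step 5. The inequalities.} Off $J$ and before $\rho$,
\[w=c/r+(1-c/r)(1+\alpha\varsigma b\sqrt a)S^\alpha,\qquad S\leq e^{-\varsigma b\sqrt a}.\]
So $S\leq w\leq1$, by (\ref{convex}) and $1+y\leq e^y$. On $J$,
Taylor's formula gives
\[
w=1+\varsigma\sqrt a\,F(\zeta/\sqrt a)+O(\Theta^2e^{C\Theta}),\qquad
1\vee S=1+\varsigma\zeta^++O(\Theta^2e^{C\Theta}).
\]
As $F(z)\geq z^+$, we get $w\geq(1\vee S)-\Xi_0$ for $C_0$ large. If
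$\rho<\infty$, let $t\uparrow\rho$ within $J$. Since $F(z)-z$ is
bounded, $|w-S|\leq\Xi_0$ at $\rho$. If $\rho=\infty$, then
$\tilde Y_\rho=c/r=U_\rho$. Thus (b) and (c) hold with $\Xi=2\Xi_0$.
\end{proof}

\begin{proposition}\label{prop_cb}
Let Assumption \ref{ass_cb} be in force, with $0<m<1$. There is $C$
such that, for all small $\delta\geq0$, all $\lambda\geq1$ and all
$x\geq0$,
\begin{align}
\ES(x)&\leq C\lambda^{-1/2}e^{-\lambda\delta}\quad\text{if }x\geq v_0+k\sqrt\delta+C\delta,\label{cb_up}\\
\ES(x)&\geq e^{-\lambda\delta}\left(v_0+k\sqrt\delta-C\delta-q/\lambda-x\right).\label{cb_low}
\end{align}
Moreover, $v^\lambda\geq v_0-q/\lambda$, and Theorem \ref{thm_cb}(I)
holds.
\end{proposition}

\begin{proof}
Let $\tau'$ be the first arrival after $\rho$, with $\tau'=\infty$ if
$\rho=\infty$.

Let $X$ be the martingale $Y_t+\E[\Xi|\F_t]$ stopped at $\rho$.
Taking optional projections in Lemma \ref{lem_cb} gives $X\geq L$ on
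$[0,\rho]$, and $X\geq U$ on $J$ and at $\rho$. For $\delta>0$ this
wealth process is $\delta$-safe, so
\begin{equation}\label{pi_up}
\pi(\delta)\leq v_0+k\sqrt\delta+C\delta.
\end{equation}
Let the issuer call at the first arrival in $J\cup(\rho,\infty)$.
Whatever the holder does,
\[\Lambda\leq|U_{\tau'}-U_\rho|\,\one_{\{\rho<\infty,\ N(J)=0\}}.\]
Given $\F_\infty$, the variables $N(J)$ and $\tau'-\rho$ are
independent on $\{\rho<\infty\}$, and the latter is exponential with
rate $\lambda$. By the strong Markov property and
$\E[e^{-r\rho}S_\rho\one_{\{\rho<\infty\}}]\leq1$, we have
$\E[|U_{\rho+h}-U_\rho|\one_{\{\rho<\infty\}}]\leq C(h+\sqrt h)$.
This proves (\ref{cb_up}).

Now fix any $X\in\mathcal{X}(x)$ and any $\sigma$. Define
$d\Q=e^{\lambda|J|}\one_{\{N(J)=0\}}d\PP$. As in section
\ref{sec_main}, $\Q\in\mathcal{Q}$. Under $\Q$ the time $\sigma$
avoids $J$, and $\sigma\geq\tau'$ on $\{\sigma>\rho\}$. By Lemma
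\ref{lem_cb},
\[
R(\sigma,\tau')\geq Y_{\sigma\wedge\rho}-\Xi+(L_{\tau'}-L_\rho)\one_{\{\sigma>\rho\}}\quad\Q\text{-a.s.}
\]
On $\{\rho<\infty\}$,
\[
\E_\Q[L_{\tau'}-L_\rho|\G_\rho]=e^{-r\rho}\left(\frac{c}{r+\lambda}-\frac{qS_\rho}{q+\lambda}\right)\geq-\frac q\lambda e^{-r\rho}S_\rho.
\]
Hence
$\E_\Q[R(\sigma,\tau')]\geq v_0+k\sqrt\delta-C\delta-q/\lambda$.
Since $X$ is a $\Q$-supermartingale and
$d\Q/d\PP\leq e^{\lambda\delta}$, (\ref{cb_low}) follows. For
$\delta=0$ we have $\Q=\PP$, which gives the bound on $v^\lambda$.

Finally, let $\delta'<\delta$ and $x>\pi(\delta)$. By Theorem
\ref{thm_main}(i), $e^{\lambda\delta'}\ES(x)\to0$ as
$\lambda\to\infty$. Then (\ref{cb_low}), applied with $\delta'$,
forces $x\geq v_0+k\sqrt{\delta'}-C\delta'$. Therefore
$\pi(\delta)\geq v_0+k\sqrt\delta-C\delta$. Together with
(\ref{pi_up}) this gives the expansion, and $v=\pi(0+)=v_0$.
\end{proof}

\subsection{Case II: $m\leq0$}
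Here $c\geq r$, so $f(t)=C_t+e^{-rt}$ is nondecreasing. In
(\ref{perfect}) we have $\rho\geq\delta$, and hence
$X_\rho\geq f(\delta)$. Thus $\pi(\delta)\geq f(\delta)$. Conversely,
the martingale $\E[\sup_{u\leq\delta}U_u|\F_t]$ is $\delta$-safe, so
\[\pi(\delta)\leq f(\delta)+\E\Big[\sup_{u\leq\delta}(S_u-1)^+\Big].\]
Since $s<1$, the last term is smaller than any power of $\delta$.
This proves (II).

\subsection{Case III: $m\geq1$}
Put $x^*=\alpha c/((\alpha-1)r)$, and note that $x^*\leq1$. Let
$u(S)=c/r+(x^*-c/r)(S/x^*)^\alpha$ for $S<x^*$, and $u(S)=S$
otherwise. This function is convex and $C^1$, with
$S\leq u(S)\leq1\vee S$. The equation for $\alpha$ gives
$(r-q)\alpha<r$, that is, $c<qx^*$. By It\^o's formula,
$C_t+e^{-rt}u(S_t)$ is a supermartingale lying between $L$ and $U$.
It is a martingale up to $\tau^*=\inf\{t:S_t\geq x^*\}$, at which
time it equals $L$. Hence $v^A\leq u(s)$, while $\tau^*$ earns at
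least $u(s)$ against every $\sigma\in\mathcal{R}$. So $v\geq v^A$,
and (III) follows from Proposition \ref{prop_pi}.

\section{Hedging risk as $\lambda\to\infty$}
We end with the consequences for a bond with an intermediate coupon.
The first is the size of the replication error when the issuer
charges the risk-neutral price and has no jump asset.

\begin{proposition}
Let Assumption \ref{ass_cb} be in force, with $0<m<1$.

(a) There is $C$ such that, for all large $\lambda$,
\[C^{-1}\lambda^{-1/2}\leq\ES(v^\lambda)\leq C\lambda^{-1/2}.\]

(b) If $y\downarrow0$ and $\lambda y^2\to\infty$, then
\[\log\left(\sqrt\lambda\,\ES(v+y)\right)\sim-\lambda y^2/k^2.\]

(c) The upper and lower limits of $-\lambda^{-1}\log\DP(v+y)$ as
$\lambda\to\infty$ are both $y^2/k^2+O(y^3)$ as $y\downarrow0$.
\end{proposition}

\begin{proof}
(a) Wealth processes are supermartingales, so
$v^\lambda\leq x+\ES(x)$ for every $x$. With $\delta=1/\lambda$,
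(\ref{cb_up}) provides $x_1=v+C_1\lambda^{-1/2}$ such that
$\ES(x_1)\leq C\lambda^{-1/2}$. Thus
\[v-q/\lambda\leq v^\lambda\leq v+C_2\lambda^{-1/2}.\]
Multiplying a wealth process by $x/x_1$ shows that
$\ES(x)\leq\ES(x_1)+x_1-x$ for $x\leq x_1$. Together with
monotonicity, this gives the upper bound. For the lower bound, use
(\ref{cb_low}) with $\delta=(C_2+2)^2/(k^2\lambda)$. The bracket
there is at least $\lambda^{-1/2}$ for large $\lambda$, and
$\lambda\delta$ is constant.

(b) Fix $\eta\in(0,1)$, and put $\delta_\pm=(1\pm\eta)^2y^2/k^2$.
Eventually $k\sqrt{\delta_-}+C\delta_-\leq y$, and the bracket in
(\ref{cb_low}) with $\delta_+$ is at least
$\eta y/2\geq\lambda^{-1/2}$. Hence
\[e^{-\lambda\delta_+}\leq\sqrt\lambda\,\ES(v+y)\leq Ce^{-\lambda\delta_-}.\]
Take logarithms and let $\eta\to0$.

(c) By Theorem \ref{thm_cb}(I), the numbers
$\delta_\pm=y^2/k^2\pm Cy^3$ satisfy
$\pi(\delta_-)<v+y<\pi(\delta_+)$ when $C$ is large and $y$ is small.
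Now apply Theorem \ref{thm_main}.
\end{proof}

When $c>r$, the argument for (c) gives the exponent
$y/(c-r)+O(y^2)$. When $m\geq1$, the capital $v$ suffices for a
perfect hedge at every intensity.

\end{document}
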